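# How Many Shots Are Needed to Couple an Affine Recursion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains $\Gamma_n=A_n\Gamma_{n-1}+B_n$, where the pairs $(A_n,B_n)$ are i.i.d. with a law $\mu$ compactly supported in $(0,1)\times\mathbf R$. For two affine recursions, Roberts and Rosenthal (2002) used one-shot coupling to obtain total variation bounds with geometric rate $\mathbf E[A_1]$. We ask how far such bounds extend, in terms of the Hausdorff dimension $d$ of $\mu$. They hold from all starting points when $d>1$. The $n$-step laws have densities, continuous in total variation as functions of the starting point, when $d>1+2^{1-n}$. This threshold is sharp for every $n$: at $d=1+2^{1-n}$ we give a chain with arbitrarily close starting points from which no coupling can succeed within $n$ steps. For $d=1$ we construct a single chain, with a $C^\infty$ stationary density, which converges at rate $\mathbf E[A_1]$ from almost every point, arbitrarily slowly from suitable other points, and not at all from a residual set.

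**Keywords.** Markov chain, one-shot coupling, lower bounds, affine recursion, Harris recurrence, Hausdorff dimension.

## 1. Introduction.

This paper concerns Markov chains on $\mathbf R$ given by
$$\Gamma_n=A_n\Gamma_{n-1}+B_n, \tag{1}$$
where the pairs $(A_n,B_n)$ are i.i.d. with law $\mu$. We assume throughout that $B_n$ is bounded, and that $\lambda_0\le A_n\le\lambda_1$ for constants $0<\lambda_0\le\lambda_1<1$. The chain then converges weakly to a unique stationary law $\pi$. We write $P$ for its kernel and $\|\cdot\|$ for total variation distance, and set
$$\rho=\mathbf E[A_1],\qquad D_n(x)=\|P^n(x,\cdot)-\pi\|.$$

Roberts and Rosenthal (2002) sought bounds of the form
$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\le C(x,y)\,\rho^n. \tag{2}$$
Their *one-shot coupling* drives two copies with the same inputs, and uses the last step to try to make them equal. The general versions of Madras and Sezer (2010) and Sixta and Rosenthal (2022) likewise require that $P(x,\cdot)$ and $P(y,\cdot)$ be close when $x$ and $y$ are. If this fails, one may reserve the last $n$ steps for the attempt, and ask the same of $P^n$. We call this taking $n$ *shots*.

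How much randomness in the coefficients guarantees that $n$ shots suffice, or that (2) holds? We measure it by
$$\dim\mu=\inf\{\dim_H E:\ E \text{ Borel},\ \mu(E)>0\}\in[0,2].$$
We show that $\dim\mu>1$ implies (2) for all $x,y$ (Section 3). We then find the exact cost in shots (Section 5). The map $x\mapsto P^n(x,\cdot)$ is continuous in total variation whenever
$$\dim\mu>1+2^{1-n}. \tag{3}$$
With equality in (3), it can happen that $\|P^n(0,\cdot)-P^n(y,\cdot)\|=1$ for almost every $y$.

Our main example (Section 6) has $\dim\mu=1$. Failure of (2) in this dimension is not itself surprising, since the maps could have a common fixed point. Our chain, however, has a $C^\infty$ stationary density and satisfies (2) for almost all $x,y$. Nevertheless $D_n(x)=1$ for all $n$ on a residual set containing the dyadic rationals. From other starting points the chain has a density at every positive time, and converges more slowly than any prescribed sequence tending to zero. Thus two copies of a uniformly contracting affine recursion can merge in total variation arbitrarily slowly. In Section 7 we show that this cannot happen if *every* $P(x,\cdot)$ has a density.

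The closest probabilistic work is that of Alsmeyer (2003). He studies Harris recurrence of iterated Lipschitz maps on an absorbing set, and obtains geometric convergence, under moment conditions, when that set is the whole space and the support of $\pi$ has an interior point. In our example the support has interior points, but any such absorbing set is meagre.

On the geometric side, Hochman (2016) proved dimension growth under families of affine maps. We prove that (3) is sufficient by iterating the Furstenberg set estimate of Ren and Wang (2023), as Orponen, Puliatti and Pyörälä (2024) did for sumsets on a parabola. Our main contribution is the construction of a single law for which every step of this iteration is sharp.

**Remark.** The two examples of Roberts and Rosenthal (2002) lie outside our standing assumption, and our results do not affect their bounds. The question here is which other recursions admit such bounds.

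## 2. A Simple Illustrative Example.

To see where (3) comes from, take $n=2$, and for the moment let the two steps have different laws. Fix a large integer $M$, let $q$ be a much larger integer, and put $\delta=1/(Mq^2)$. Inside the square $[\frac14,\frac12]\times[0,\frac14]$, choose
$$(A_1,B_1)\in\delta\mathbf Z\times q^{-1}\mathbf Z,\qquad (A_2,B_2)\in q^{-1}\mathbf Z\times q^{-2}\mathbf Z$$
uniformly. If $\Gamma_0=0$, then $\Gamma_2=A_2B_1+B_2$ is a multiple of $M\delta$.

Now add independent noise, uniform on $[0,\delta]$, to all four coefficients. Then $\Gamma_2$ is still confined to a set of length $O(1/M)$. Each grid has of order $\delta^{-3/2}$ points, so each coefficient law looks $\frac32$-dimensional at scale $\delta$. Such grids are standard extremal examples for projections and incidences (Kaufman and Mattila, 1975; Wolff, 1999; Elekes, 2002).

The difficulty is that (1) uses the same law at each step. If we simply mix the two grids, they arrive in the right order with probability only $\frac14$.

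Instead, we give each map a random label from a large set, and reserve a separate range of scales for each ordered pair of distinct labels. In the range for $(v_1,v_2)$, maps labelled $v_1$ use the first grid and maps labelled $v_2$ use the second. Two independent maps usually have different labels, so they arrive in the right order in *some* range. Assigning separate moduli to the possible patterns is a device used for sumsets by Haight (1973) and Ruzsa (2008).

## 3. Smoothing and the rate $\rho$.

We first prove the upper bounds against which the examples will be compared. Fix a nondegenerate compact interval $I$ which every map in the support of $\mu$ sends into itself. Any bounded set lies in such an interval.

For measures $\mu'$ on the plane and $\nu$ on $I$, let $\mu'\cdot\nu$ be the image of $\mu'\times\nu$ under $(a,b,x)\mapsto ax+b$. Thus $\nu P=\mu\cdot\nu$. Write $|\nu|$ for the total variation norm of a signed measure, and
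$$\hat\nu(\xi)=\int e^{i\xi x}\,d\nu(x),\qquad \|\nu\|_{H^u}^2=\int(1+\xi^2)^u|\hat\nu(\xi)|^2\,d\xi .$$
If $\nu$ has total mass zero, let $W(\nu)$ be the supremum of $\int\phi\,d\nu$ over 1-Lipschitz functions $\phi$. Then
$$W(\nu P)\le\rho\,W(\nu),\qquad |\hat\nu(\xi)|\le|\xi|\,W(\nu). \tag{4}$$

A measure is *$\beta$-Frostman with constant $K$* if each ball of radius $r$ has mass at most $Kr^\beta$. We use the following standard facts about compactly supported measures (Mattila, 1995, Chapters 8 and 12; Falconer, 1997, Chapter 10).

* A $\beta$-Frostman measure has dimension at least $\beta$. If $\beta<\dim\mu$, then $\mu$ dominates $\beta$-Frostman measures of mass arbitrarily close to 1.
* The energy $\mathcal E_\gamma(\mu)=\iint|z-z'|^{-\gamma}\,d\mu(z)\,d\mu(z')$ of a $\beta$-Frostman measure of mass at most 1 is bounded in terms of $K,\beta,\gamma$ when $\gamma<\beta$. Finite $\gamma$-energy implies dimension at least $\gamma$.
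* In $\mathbf R^k$, for $0<\gamma<k$, this energy is a constant multiple of $\int|\hat\mu(\zeta)|^2|\zeta|^{\gamma-k}\,d\zeta$.

Our first lemma is a form of the projection estimates of Kaufman (1968) and Falconer (1982).

**Lemma 1.** *Let $0\le\sigma<\frac12$ and $u\in\mathbf R$. Let $0\le\mu'\le\mu$, with $\mathcal E_{1+2\sigma}(\mu')<\infty$. There is an integrable function $h$ such that, for all signed measures $\nu$ on $I$ of finite $H^u$ norm,*
$$(1+\xi^2)^{u+\sigma}\,|\widehat{\mu'\cdot\nu}(\xi)|^2\le h(\xi)\,\|\nu\|_{H^u}^2 .$$
*Also $\int_I\|\mu'\cdot\delta_x\|_{H^0}^2\,dx<\infty$.*

**Proof.** Put $\phi_\xi(x)=\widehat{\mu'}(\xi x,\xi)$, so that $\widehat{\mu'\cdot\nu}(\xi)=\int\phi_\xi\,d\nu$. Choose a real Schwartz function $\chi$ with $\chi\ge1$ near $I$ and with $\hat\chi$ supported in $[-1,1]$. Choose $\psi\in C_c^\infty$ equal to $1/\chi$ on $I$.

The Fourier transform of $\chi\phi_\xi$ is supported where $\lambda_0|\xi|-1\le|\eta|\le|\xi|+1$. There $1+\eta^2$ is comparable to $1+\xi^2$. Since multiplication by $\psi$ is bounded on $H^u$,
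$$\Big|\int\phi_\xi\,d\nu\Big|\le C\|\chi\phi_\xi\|_{H^{-u}}\|\psi\nu\|_{H^u}\le C'(1+\xi^2)^{-u/2}\|\chi\phi_\xi\|_{L^2}\|\nu\|_{H^u}.$$
We may therefore take $h$ to be a multiple of $(1+\xi^2)^\sigma\int\chi^2|\phi_\xi|^2\,dx$.

This function is bounded on $|\xi|\le1$. On $|\xi|>1$, substitute $\zeta=(\xi x,\xi)$, for which $d\zeta=|\xi|\,dx\,d\xi$. As $|\xi|^{2\sigma-1}\chi(x)^2\le C|\zeta|^{2\sigma-1}$, the integral of $h$ there is at most $C\mathcal E_{1+2\sigma}(\mu')$. The last claim follows because $\phi_\xi(x)$ is the Fourier transform of $\mu'\cdot\delta_x$. ∎

The next lemma is the usual Doeblin–Fortet argument. See Guibourg, Hervé and Ledoux (2011) for related uses with iterated maps.

**Lemma 2.** *Let $N$ be either $|\cdot|$ or $\|\cdot\|_{H^u}$ with $u\ge0$. Suppose that, for some $m\ge1$ and $C$,*
$$N(\nu P^m)\le\tfrac12\rho^mN(\nu)+C\,W(\nu) \tag{5}$$
*for all signed measures $\nu$ on $I$ of mass zero. Then $N(\pi)<\infty$, and every probability measure $\nu$ on $I$ satisfies*
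$$\|\nu P^n-\pi\|\le C'(1+N(\nu))\rho^n.$$
*Moreover, $\|\nu P^n-\pi\|\to0$ whenever $\nu$ has a density.*

**Proof.** For $\nu$ of mass zero, (4) and (5) give by induction
$$N(\nu P^{jm})\le\rho^{jm}\big(N(\nu)+2C\rho^{-m}W(\nu)\big).$$
Apply this to $\nu_0P^m-\nu_0$, where $\nu_0$ is a $C^\infty$ probability density supported in $I$. It shows that $\nu_0P^{jm}$ is Cauchy for $N$, so its weak limit $\pi$ has finite norm.

Now apply it to $\nu-\pi$. The stated bound follows because $N$ dominates a multiple of total variation on $I$, and $\|\nu P^n-\pi\|$ is nonincreasing. For the last claim, approximate the density in $L^1$ by smooth ones. ∎

These lemmas yield the following.

**Theorem 3.** *(a) Suppose $\mathcal E_1(\mu)<\infty$. Then $\pi$ has a $C^\infty$ density. For almost every $x$, the law $P(x,\cdot)$ has an $L^2$ density and $D_n(x)\le C(x)\rho^n$, where $C(\cdot)$ is locally square integrable. Also $D_n(x)\to0$ whenever $P(x,\cdot)$ has a density.*

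*(b) Suppose $\dim\mu>1$. Then $\sup_{x\in I}D_n(x)\le C\rho^n$. In particular, (2) holds for all $x,y$.*

**Proof.** (a) Fix $u\ge0$, and use Lemma 1 with $\sigma=0$. Choose $R$ with $\int_{|\xi|>R}h\le\rho^2/4$, and bound the frequencies $|\xi|\le R$ by (4). This gives (5) in $H^u$, with $m=1$. Since $u$ is arbitrary, all the claims follow from Lemma 2 and the last part of Lemma 1.

(b) Choose $\sigma>0$ and $\beta$ with $1+2\sigma<\beta<\dim\mu$, and an integer $m\ge2/\sigma$. Take a $\beta$-Frostman measure $\mu'\le\mu$ whose mass $\omega$ satisfies $1-\omega^m\le\rho^m/2$.

Let $\nu$ have mass zero. Then $\nu P^m$ is the result of applying $\mu'$ to $\nu$ a total of $m$ times, plus a remainder of norm at most $(1-\omega^m)|\nu|$. By Lemma 1 and (4), the first term has $L^2$ norm at most $C\|\nu\|_{H^{-2}}\le C'W(\nu)$. It is supported in $I$, so (5) holds for $N=|\cdot|$. ∎

The rate $\rho$ in (2) cannot be improved for $x\ne y$, since the two copies stay in a bounded interval and their means differ by $\rho^n|x-y|$.

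## 4. The Labelled Grid Construction.

We define $(A,B)$ as a function of two independent inputs: a label $X$, and a sequence $Y$ of fair bits. The resulting chains thus have the two-input form used by Roberts and Rosenthal (2002).

**Labels and blocks.** Fix positive integers $k_1,k_2,\ldots$, and put $M_s=2^sk_s^2$. The label is $X=(X^{(1)},X^{(2)},\ldots)$, with independent coordinates and $X^{(s)}$ uniform on $\{1,\ldots,M_s\}$.

*Stage* $s$ consists of one *block* for each ordered tuple $(v_1,\ldots,v_{k_s})$ of distinct elements of $\{1,\ldots,M_s\}$. The label has *role* $i$ in that block if $X^{(s)}=v_i$. It has at most one role in each block. We number the blocks $t=1,2,\ldots$, stage by stage, so blocks of stage $s$ have $t\ge s$.

**Parameters.** Block $t$ will govern the binary places $L_{t-1}+1,\ldots,L_t$, where $L_0=2$. For a block $t$ of stage $s$, write $k=k_s$, put $c=c_t=2^{t+2}L_{t-1}$, and choose integers
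$$p\ge c+t,\qquad L=L_t\ge2^{k-1}p. \tag{6}$$
We omit the index $t$ when it is clear. Set
$$\delta=2^{-L},\qquad p_i=2^{k-i}p,\qquad m_i=p_i-c\qquad(0\le i\le k).$$
Also set $p_{k+1}=0$, $e_1=0$, and $e_i=1$ for $i\ge2$. For $1\le i\le k$ we have
$$m_{i-1}=m_i+p_i,\qquad m_i\ge t,\qquad c<p_i\le L,\qquad L-m_i\ge c. \tag{7}$$

**Digits.** The binary expansions of $A$ and $B$ begin $0.01$ and $0.00$, so $(A,B)\in[\frac14,\frac12]\times[0,\frac14]$. If $X$ has role $i$ in block $t$, we impose two rules.

1. The digits of $A$ in places $p_i+1,\ldots,L$ are zero.
2. Let $J$ be the integer spelled by the first $p_i$ digits of $A$. The digits of $B$ in places $L-m_i+1,\ldots,L$ spell the integer $r\in[0,2^{m_i})$ with
$$r\equiv2^{p_{i+1}}-e_iJ\pmod{2^{m_i}}.$$

All other digits are *free*, and are filled with distinct bits of $Y$. By (7), the rules for block $t$ prescribe digits only in that block's own places. Let $\mu$ be the law of $(A,B)$.

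**Lemma 4.** *(a) If $c_t/L_t\to\kappa>0$, then $\mu$ is $\beta$-Frostman for every $0<\beta<1+\kappa$.*

*(b) If $\sum_tL_t2^{-c_t/2}<\infty$, then $\mathcal E_1(\mu)<\infty$.*

**Proof.** Given $X$, let $F(j)$ be the total number of free digits of $A$ and $B$ in the first $j$ places. A ball of radius $2^{-j}$ has conditional probability at most $C2^{-F(j)}$. A role in block $t$ prescribes $(L-p_i)+m_i=L-c$ digits. Hence, for every label,
$$F(L_t)\ge L_t+c_t-2L_{t-1}. \tag{8}$$
Within a block, the free digits of each coefficient precede its prescribed digits. So $F$ is concave on $[L_{t-1},L_t]$.

In case (a), (8) bounds $F(L_t)-\beta L_t$ below, uniformly in $t$ and $X$. By concavity the same bound holds for $F(j)-\beta j$, which proves (a).

For (b), put $G(j)=F(j)-j$. Within a block, $G$ first rises in unit steps and is then nonincreasing. Therefore
$$\sum_{L_{t-1}<j\le L_t}2^{-G(j)}\le2^{-G(L_{t-1})}+L_t2^{-G(L_t)}.$$
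By (8), $G(L_t)\ge c_t/2$. So $\mathcal E_1(\mu)\le C\sum_{j\ge0}\mathbf E[2^{-G(j)}]<\infty$. ∎

Say that a block *catches* $x$ if $x$ is within $\delta$ of the lattice $2^{m_0}\delta\mathbf Z$.

**Lemma 5.** *Let $K\ge1$ and $1\le n\le k_s$. There is a set $E_{s,n}$ of Lebesgue measure at most $80K^22^{-s}$ with the following property. If $|\Gamma_0|\le K$, and the stage $s$ labels of the first $k_s$ maps form the tuple of a block which catches $\Gamma_0$, then $\Gamma_n\in E_{s,n}$.*

*Consequently, $P^n(x,\cdot)$ is singular if there are infinitely many stages $s$ with $k_s\ge n$ in which every block catches $x$.*

**Proof.** For a given block, define
$$S_i=\delta\,(e_{i+1}2^{p_{i+1}}+2^{m_i}\mathbf Z),\qquad0\le i\le k.$$
Truncate the coefficients of a map with role $i$ after $L$ places. This gives $a=2^{-p_i}J$ and $b=\delta(2^{m_i}\ell+r)$, with $\ell$ an integer. If $y=\delta(e_i2^{p_i}+2^{m_{i-1}}z)\in S_{i-1}$, then (7) and rule 2 give
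$$ay+b=\delta\big(e_iJ+r+2^{m_i}(Jz+\ell)\big)\in S_i .$$

The chain stays in $[-K,K]$, and truncation changes each coefficient by at most $\delta$. So, on the event in the statement,
$$\operatorname{dist}(\Gamma_i,S_i)\le\tfrac12\operatorname{dist}(\Gamma_{i-1},S_{i-1})+(K+1)\delta.$$
By induction, $\operatorname{dist}(\Gamma_n,S_n)\le4K\delta$. The points of $[-K,K]$ this close to $S_n$ have measure at most $40K^22^{-m_n}\le40K^22^{-t}$. Let $E_{s,n}$ be the union of these sets over the blocks of stage $s$.

The first $k_s$ labels at stage $s$ are distinct with probability at least $1-k_s^2/M_s=1-2^{-s}$. So if every block of that stage catches $x$, then $P^n(x,E_{s,n})\ge1-2^{-s}$. Letting $s\to\infty$ along such stages proves singularity. ∎

## 5. The number of shots.

To show that the construction is optimal, we need one deep result. For dyadic $\delta$, a nonempty finite family $\mathcal P$ of dyadic $\delta$-squares is a *$(\delta,\beta,C)$-set* if every ball of radius $r\in[\delta,1]$ meets at most $Cr^\beta\,\#\mathcal P$ of them. The *tube* of a square $T\subset[-1,1]\times\mathbf R$ is the union of the lines whose (slope, intercept) pair lies in $T$.

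**The Ren–Wang estimate** (Ren and Wang, 2023, Theorem 4.1). *Let $0<\alpha\le1$, $0<\beta\le2$ and $\epsilon>0$. There is $\eta_0>0$ such that the following holds for all sufficiently small dyadic $\delta$. Let $\mathcal P$ be a $(\delta,\beta,\delta^{-\eta_0})$-set in $[0,1)^2$. For each $Q\in\mathcal P$, let $\mathcal T(Q)$ be a $(\delta,\alpha,\delta^{-\eta_0})$-set of $M$ squares whose tubes meet $Q$. Then*
$$\#\bigcup_{Q\in\mathcal P}\mathcal T(Q)\ge M\,\delta^{\,\epsilon-\min\{\beta,\,(\alpha+\beta)/2,\,1\}}.$$

A routine pigeonhole argument converts this into a statement about measures.

**Lemma 6.** *Let $0<\alpha\le1<\beta\le2$ and $0<\gamma<\gamma_0=\min\{1,(\alpha+\beta)/2\}$. Let $\nu$ on $[0,1)$ and $\mu'$ on $[0,1)^2$ have mass at most 1, and be $\alpha$-Frostman and $\beta$-Frostman respectively, with constant $K$. For each $\epsilon>0$, one can remove mass at most $\epsilon$ from $\mu'\cdot\nu$ to leave a $\gamma$-Frostman measure, with constant depending only on $\alpha,\beta,\gamma,K,\epsilon$.*

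**Proof.** Put $\epsilon_0=(\gamma_0-\gamma)/4$, and let $\eta_0$ be given by the Ren–Wang estimate for $\epsilon_0$. Let $\eta=\min\{\epsilon_0,\eta_0/3\}$. Let $E_\delta$ be the union of the dyadic $\delta$-intervals of $(\mu'\cdot\nu)$-mass greater than $\delta^\gamma$. There are at most $\delta^{-\gamma}$ of them. We claim that
$$(\mu'\cdot\nu)(E_\delta)\le\delta^\eta \tag{9}$$
for all $\delta$ below a threshold depending only on $\alpha,\beta,\gamma,K$. Removing $E_\delta$ for all sufficiently small dyadic $\delta$ then proves the lemma.

Suppose (9) fails. Call a dyadic $\delta$-square $Q$ and a dyadic $\delta$-interval $U$ *incident* if $ax+b\in E_\delta$ for some $(a,b)\in Q$ and $x\in U$. The sum of $\mu'(Q)\nu(U)$ over incident pairs exceeds $\delta^\eta$. Discarding squares of mass below $\delta^3$ and intervals of mass below $\delta^2$ loses at most $2\delta$.

Sort the remaining intervals by mass, up to a factor of 2, and keep the class $\mathcal U$ contributing most to the sum. Do the same for the squares, first by mass and then by number of incident intervals in $\mathcal U$. Each sorting has $O(\log(1/\delta))$ classes. We obtain a family $\mathcal P$ of squares and numbers $w,w',M$ such that:

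* squares in $\mathcal P$ have mass in $[w,2w)$, and intervals in $\mathcal U$ have mass in $[w',2w')$;
* each square in $\mathcal P$ is incident to between $M$ and $2M$ intervals in $\mathcal U$;
* $(w\,\#\mathcal P)(w'M)\ge\delta^{2\eta}$, for small $\delta$.

Both factors in the last inequality are at most 1, so both are at least $\delta^{2\eta}$. By the Frostman bounds, a ball of radius $r\ge\delta$ meets at most $CK\delta^{-2\eta}r^\beta\,\#\mathcal P$ squares of $\mathcal P$. Likewise, an interval of radius $r$ meets at most $CK\delta^{-2\eta}r^\alpha M$ members of $\mathcal U$.

For each incident pair $(Q,U)\in\mathcal P\times\mathcal U$, choose $a,b,x$ as in the definition, and take the dyadic $\delta$-square containing $(-x,ax+b)$. Its tube contains $(a,b)$, and so meets $Q$. For fixed $Q$, a given square arises from at most two intervals $U$. We can therefore keep a family $\mathcal T(Q)$ of $\lceil M/2\rceil$ distinct such squares.

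For small $\delta$, the two counts above verify the hypotheses of the Ren–Wang estimate. The union of the $\mathcal T(Q)$ thus has at least $\frac12M\delta^{\epsilon_0-\gamma_0}$ members. But each member meets $(-U)\times E_\delta$ for some $U\in\mathcal U$, so their number is at most
$$2\,\#\mathcal U\,\delta^{-\gamma}\le2\delta^{-\gamma}/w'\le2M\delta^{-\gamma-2\eta}.$$
Since $\gamma+2\eta<\gamma_0-\epsilon_0$, this is impossible for small $\delta$. ∎

**Theorem 7.** *Let $n\ge1$.*

*(a) If $\dim\mu>1+2^{1-n}$, then $P^n(x,\cdot)$ has a density for every $x$, and is continuous in $x$ in total variation.*

*(b) There is a law $\mu$ on $[\frac14,\frac12]\times[0,\frac14]$, with $\dim\mu=1+2^{1-n}$, such that $P^j(0,\cdot)$ is singular for $1\le j\le n$. For this chain and almost every $y$,*
$$\|P^j(0,\cdot)-P^j(y,\cdot)\|=1,\qquad 1\le j\le n.$$

**Proof.** (a) An affine change of the state variable preserves $\dim\mu$, so we may take $I=[0,\frac12]$. Then $\mu$ is supported in $[0,1)^2$. Write $d=\dim\mu$ and $d_j=d-2^{1-j}$, so that
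$$d_1=d-1>0,\qquad d_{j+1}=(d_j+d)/2,\qquad d_n>1.$$
The conclusion persists as $n$ increases, so assume $n$ is least with $d_n>1$. Since $d\le2$, we have $n\ge2$.

We claim the following for $1\le j<n$. Given $0<\alpha<d_j$ and $\epsilon>0$, each $P^j(x,\cdot)$ with $x\in I$ dominates an $\alpha$-Frostman measure of mass at least $1-\epsilon$, with constant independent of $x$.

For $j=1$, take a $(1+\alpha)$-Frostman measure $\mu'\le\mu$ of mass at least $1-\epsilon$. For $r\le1$, the part of the unit square where $|ax+b-y|\le r$ is covered by $O(1/r)$ balls of radius $r$. Hence $\mu'\cdot\delta_x$ has the required property.

To pass from $j$ to $j+1<n$, let $0<\gamma<d_{j+1}$, and note that $d_{j+1}\le1$. Choose $0<\alpha<d_j$ and $1<\beta<d$ with $\gamma<(\alpha+\beta)/2$. Apply Lemma 6 to Frostman parts of $P^j(x,\cdot)$ and $\mu$ of nearly full mass. This proves the claim.

Finally, $d_{n-1}+d>2$. Choose $0<\alpha<d_{n-1}$ and $1<\beta<d$ with $\alpha+\beta>2$. Using slightly larger Frostman exponents, we obtain $\nu_x\le P^{n-1}(x,\cdot)$ and $\mu'\le\mu$, each of mass at least $1-\epsilon$, with
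$$\sup_{x\in I}\|\nu_x\|_{H^{(\alpha-1)/2}}<\infty,\qquad\mathcal E_\beta(\mu')<\infty .$$
By Lemma 1, the measures $\mu'\cdot\nu_x$ are bounded in $H^{(\alpha+\beta-2)/2}$. This exponent is positive, so they form a relatively compact subset of $L^1(I)$.

Each $P^n(x,\cdot)$ is within $2\epsilon$ of this set. As $\epsilon$ is arbitrary, $\{P^n(x,\cdot):x\in I\}$ is itself a relatively compact subset of $L^1(I)$. Since $P^n(x,\cdot)$ is weakly continuous in $x$, it is continuous in norm.

(b) In Section 4 take $k_s=n$, $p=c+t$ and $L=2^{n-1}p$. Then $c_t/L_t\to2^{1-n}$. By Lemma 4, $\dim\mu\ge1+2^{1-n}$ and $\mathcal E_1(\mu)<\infty$.

Every block catches 0, so Lemma 5 gives singularity for $j\le n$. Part (a) now forces $\dim\mu=1+2^{1-n}$. By Theorem 3(a), $P(y,\cdot)$ has a density for almost every $y$, and then so does every later $P^j(y,\cdot)$. ∎

Under (3), the coupling with $n$ shots succeeds with probability tending to 1 as the target time grows. In example (b), no coupling from $0$ and a typical $y$ can succeed by time $n$, however small $|y|$ is. The bound (2) holds for that chain, but its constant must satisfy $C(0,y)\ge2^n=2/(\dim\mu-1)$.

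## 6. An example in dimension one.

We now let the tuples grow in length. In Section 4 take
$$k_s=s,\qquad p=2c,\qquad L=c^2. \tag{10}$$
Since $k\le t$, we have
$$p_0\le2^{t+1}c=\frac{L_t}{2L_{t-1}}\le\frac{L_t}4 . \tag{11}$$
So (6) holds, and Lemma 4(b) gives $\mathcal E_1(\mu)<\infty$. Also $L_t-m_0\ge L_{t-1}$, whence
$$2^{-L_{t-1}}\mathbf Z\subset2^{m_0}\delta\mathbf Z. \tag{12}$$

To obtain slow convergence, we need starting points which are caught by selected blocks, but from which the first step still has a density. This is the purpose of the term $e_iJ$ in rule 2.

Fix $t_0\ge1$, a point $x_*\in2^{-L_{t_0-1}}\mathbf Z$, and numbers $\theta_t\in\{0,1\}$. Writing $p_1(t)$ for the value of $p_1$ in block $t$, let
$$x=x_*+\sum_{t\ge t_0}\theta_t\,2^{p_1(t)-L_t}. \tag{13}$$
Let $x_t$ be the partial sum through $t$, with $x_{t_0-1}=x_*$. By (11),
$$|x-x_t|\le\sum_{t'>t}2^{-L_{t'}/2}<2^{-L_t}.$$
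By (12), block $t\ge t_0$ catches $x$ whenever $\theta_t=0$.

**Lemma 8.** *Let $x$ be given by (13). Fix a label $X$ which has role 1 in only finitely many blocks with $\theta_t=0$. Then the conditional law of $Ax+B$ given $X$ has a density.*

**Proof.** Let $\nu_t$ be the law of $Ax+B$ when only the rules of blocks $1,\ldots,t$ are imposed, all later digits being free. Each $\nu_t$ has a density, and $\nu_t$ converges weakly to the law in question. So it suffices to show that
$$\|\nu_t-\nu_{t-1}\|\le C2^{L_{t-1}-c_t} \tag{14}$$
for all large $t$, as the right side is summable.

If $X$ has no role in block $t$, the two laws agree. Otherwise let its role be $i$, where we may assume that $i\ge2$ or $\theta_t=1$. Write $m=m_i$. Condition on the first $L_{t-1}$ digits of both coefficients, which have the same law in the two constructions.

Under the rules through block $t$, write
$$A=A^*+2^{-p_i}J',\qquad B=\delta(2^m\ell+r+V).$$
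Here $J'$ is the integer spelled by the $m$ digits of $A$ in places $c+1,\ldots,p_i$. It is uniform on $\{0,\ldots,2^m-1\}$, and $J\equiv J'\pmod{2^m}$. The integer $\ell$ is uniform on $N=2^{L-m-L_{t-1}}$ consecutive values, and $V$ is uniform on $[0,1]$. The variables $A^*,J',\ell,V$ are independent.

Put $w=2^{-p_i}x_t/\delta$. By (12) and $m_0\ge m+p_i$, this is an integer, with
$$w\equiv\theta_t2^{p_1-p_i}\pmod{2^m}.$$
Thus $w-e_i$ is odd in each case under consideration. Write $wJ'+r=R+2^mZ$, with $R,Z$ integers and $0\le R<2^m$. By rule 2,
$$R\equiv(w-e_i)J'+2^{p_{i+1}}\pmod{2^m},$$
so $R$ is uniform. Both $R$ and $Z$ are functions of $J'$, and $|Z|\le|w|+1$. We have
$$Ax+B=A^*x+\delta\big(R+2^m(\ell+Z)+V+Z'\big),$$
where $Z'=2^{-p_i}J'(x-x_t)/\delta$ satisfies $|Z'|\le2^{-c}$.

Given $J'$, deleting $Z$ shifts the uniform integer $\ell$, and deleting $Z'$ shifts the uniform variable $V$. By (7), the total change in law is at most
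$$\frac{|w|+1}N+2^{-c}\le(|x_t|+2)\,2^{L_{t-1}-c}.$$
What remains is $A^*x+B^*$, where $B^*=\delta(R+2^m\ell+V)$. This variable is independent of $A^*$. It is uniform on the interval of length $2^{-L_{t-1}}$ determined by the conditioned digits of $B$.

Finally, replace all digits of $A^*$ after place $c$ by fresh fair bits. This moves $A^*$ by at most $2^{-c}$, and so changes the law of $A^*x+B^*$ by at most $|x|2^{L_{t-1}-c}$. The result is the conditional version of $\nu_{t-1}$. Averaging over the conditioned digits gives (14). ∎

We can now state the main example.

**Theorem 9.** *There is a law $\mu$ on $[\frac14,\frac12]\times[0,\frac14]$, with $\dim\mu=1$, for which the chain (1) has all of the following properties.*

*(a) The stationary law has a $C^\infty$ density. For almost every $x$, the law $P(x,\cdot)$ has an $L^2$ density and $D_n(x)\le C(x)\rho^n$, with $C(\cdot)$ locally square integrable.*

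*(b) The set of $x$ with $D_n(x)=1$ for all $n$ is residual, contains every dyadic rational, and has Hausdorff dimension 1 in every nonempty open interval.*

*(c) For every positive sequence $\epsilon_n\to0$, there is a dense set of $x$ such that $P^n(x,\cdot)$ has a density for all $n\ge1$, and $D_n(x)\to0$, but*
$$D_n(x)\ge\epsilon_n\quad\text{for all sufficiently large }n.$$

**Proof.** Use the parameters (10). Part (a) is Theorem 3(a).

(b) By (12), each dyadic rational lies on the lattice $2^{m_0}\delta\mathbf Z$ of every sufficiently late block. Let $O_s$ be the interior of the set of points caught by all the blocks of stage $s$. Each stage has finitely many blocks, so each dyadic rational belongs to $O_s$ for all large $s$. Hence $\bigcap_j\bigcup_{s\ge j}O_s$ is a dense $G_\delta$ containing the dyadic rationals. On this set Lemma 5 makes every $P^n(x,\cdot)$ singular, so $D_n(x)=1$.

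The same conclusion holds if the binary digits of $x$ in places $L_t-m_0+1,\ldots,L_t$ vanish for all large $t$. By (11) and $L_{t-1}/L_t\to0$, these places have density zero. Fix any initial string of digits, and fill the later unrestricted places with fair bits. The resulting measure is $\alpha$-Frostman for every $\alpha<1$, which proves the dimension claim.

Finite energy gives $\dim\mu\ge1$. Part (b) and Theorem 3(b) give $\dim\mu\le1$.

(c) Fix $t_0$ and $x_*$ as in (13), and take $K=|x_*|+1$ in Lemma 5. As $\pi$ has a bounded density, there is $C_0$ with $\pi(E_{s,n})\le C_02^{-s}$ for all $1\le n\le s$. Choose stages $t_0\le s_1<s_2<\cdots$ so that
$$(1+C_0)2^{-s_j}\le2^{-j-1},\qquad\epsilon_n\le2^{-j-2}\ \text{ for all }n>s_j.$$
Set $\theta_t=0$ if block $t$ belongs to some stage $s_j$ and its tuple has $v_1\le2^{-j}M_{s_j}$. Set $\theta_t=1$ otherwise. Define $x$ by (13).

The event $X^{(s_j)}\le2^{-j}M_{s_j}$ has probability $2^{-j}$. By the Borel–Cantelli lemma, almost every label satisfies the hypothesis of Lemma 8. Thus $P(x,\cdot)$ has a density, as do all the later laws. Theorem 3(a) gives $D_n(x)\to0$.

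On the other hand, consider the stage $s_j$ labels of the first $s_j$ maps. With probability at least $2^{-j}-2^{-s_j}$ they are distinct and the first is at most $2^{-j}M_{s_j}$. They then form the tuple of a block which catches $x$. So for $j\ge2$ and $s_{j-1}<n\le s_j$, Lemma 5 gives
$$D_n(x)\ge P^n(x,E_{s_j,n})-\pi(E_{s_j,n})\ge2^{-j}-(1+C_0)2^{-s_j}\ge2^{-j-1}\ge\epsilon_n .$$

Since $x_*$ can be any dyadic rational and $t_0$ can be arbitrarily large, these points are dense. ∎

**Remark.** Roberts and Rosenthal (2002) point out that convergence in total variation fails when one copy remains discrete and the other has a density. Start one copy as in (a) and the other as in (c). Both then have densities at all positive times, and their laws merge in total variation, but as slowly as we please. With common inputs, the same two copies satisfy $|\Gamma_n-\Gamma_n'|\le2^{-n}|\Gamma_0-\Gamma_0'|$.

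## 7. Densities from every starting point.

In Theorem 9, almost every transition law has a density. We finish by showing that no such example can have a density from every starting point.

We use the fact that reordering a composition of affine maps preserves its slope. Conditioning on the unordered collection of maps is a known technique for self-similar measures; see Saglietti, Shmerkin and Solomyak (2018).

Let $h_1,\ldots,h_k$ be independent affine maps with coefficient law $\mu$. For a permutation $\tau$, write
$$h_{\tau(1)}\circ\cdots\circ h_{\tau(k)}(x)=\Pi x+Z_\tau .$$

**Lemma 10.** *If every $P(x,\cdot)$ has a density, then so does $Z_\tau-Z_{\tau'}$ whenever $\tau\ne\tau'$.*

**Proof.** The difference of the two compositions is a constant function. It is unchanged when we cancel their longest common right-hand factor. The remaining compositions use the same maps and end in different ones. They can therefore be written as $u\circ h\circ v$ and $u'\circ h$, where $h$ is one of the $h_i$, the compositions $u,u',v$ do not involve $h$, and $v$ is nonempty.

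The slopes satisfy $a_{u'}=a_ua_v$ and $a_v<1$. Evaluating the difference at the fixed point $x_v$ of $v$ gives
$$Z_\tau-Z_{\tau'}=a_u(1-a_v)\,h(x_v)+u(0)-u'(0).$$
Given the maps other than $h$, the variable $h(x_v)$ has law $P(x_v,\cdot)$, which has a density. ∎

**Theorem 11.** *If $P(x,\cdot)$ has a density for every $x$, then there are $C<\infty$ and $r<1$ with $\sup_{x\in I}D_n(x)\le Cr^n$.*

**Proof.** Averaging over the orderings gives
$$\widehat{\nu P^k}(\xi)=\mathbf E\Big[\hat\nu(\Pi\xi)\,\frac1{k!}\sum_\tau e^{i\xi Z_\tau}\Big].$$
By Lemma 10 and the Riemann–Lebesgue lemma, the mean square modulus of the average over $\tau$ tends to $1/k!$ as $|\xi|\to\infty$. By Cauchy–Schwarz and $\Pi\ge\lambda_0^k$, there is $R$, independent of $\nu$, with
$$\int_{|\xi|>R}(1+\xi^2)\,|\widehat{\nu P^k}(\xi)|^2\,d\xi\le\frac{2\lambda_0^{-3k}}{k!}\,\|\nu\|_{H^1}^2 .$$
Choose $k$ so that this coefficient is at most $\rho^{2k}/4$. Together with (4), this gives (5) in $H^1$. By Lemma 2, $\pi$ has a continuous density and $D_n(x)\to0$ for every $x\in I$.

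We conclude by a Baire category argument; compare Alsmeyer (2003). The density of $\pi$ is positive on some open interval. The sets $\{x\in I:D_n(x)\le\frac14\}$ cover that interval, and they are closed by weak continuity of $P^n(x,\cdot)$. So for some $n$, we have $D_n\le\frac14$ on a nonempty open subinterval $V$.

Let $b>0$ be the $\pi$-measure of the middle third of $V$, and choose $m$ with $\lambda_1^m\operatorname{length}(I)<\operatorname{length}(V)/3$. Running a stationary copy with the same inputs shows that $P^m(x,V)\ge b$ for every $x\in I$. Hence
$$\sup_{x,y\in I}\|P^{m+n}(x,\cdot)-P^{m+n}(y,\cdot)\|\le1-b/2 .$$
Iterating this inequality proves the theorem. ∎

**Remark.** We do not know whether $r$ can always be taken equal to $\rho$ in Theorem 11.
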